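# Exact Limits of Action Pruning in Reinforcement Learning with Bounded Uncertainty Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior model knowledge allows a reinforcement learning agent to discard actions without trying them. The BUMEX method does this by comparing upper and lower Q-bounds computed from a bounded-parameter MDP. The comparison is conservative, because the two bounds may be attained by different models. We determine exactly how much of this loss a polynomial-time algorithm can recover in the worst case. Let $\gamma$ be the discount factor and $W$ the largest gap between the value bounds. The BUMEX tests recognize every action that is suboptimal, or optimal, by more than $\gamma W$ in all models. Unless P = NP, the best possible constant is $\gamma$ for suboptimality and $2\gamma^2/(1+\gamma)$ for optimality. With known transitions it is $\gamma^2$ for both. We give matching algorithms and lower bounds for every rational $\gamma\in(0,1)$. Lastly, unless NP = RP, every efficiently computable exploring policy is essentially no better than uniform exploration on some model set that leaves only two candidate actions.

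## I. INTRODUCTION

Data is often the scarcest resource in reinforcement learning (RL), and much of it is spent on actions that turn out to be poor. If the environment is known to lie in a given model set, some of this effort can be avoided. An action that is optimal in no model of the set need never be explored.

Van Hulst, Heemels, and Antunes [1] build their method, BUMEX, on this observation. They compute optimistic and pessimistic Q-functions of a bounded-parameter MDP (BMDP) [2]. An action is declared suboptimal or optimal when the resulting intervals are separated [1, Prop. 3], and these verdicts determine which actions are explored.

There appears to be much room for improvement. The test evaluates one action in its best model and the competitor in its worst model, although both act in the same environment. We ask how far any efficient test can reduce this conservatism when it may inspect the entire model set.

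The question connects action elimination with the complexity of decisions under interval uncertainty, and we review both.

Elimination by value bounds goes back to MacQueen [3] and was combined with confidence intervals in [4]. Feng, Yin, and Yang [5] bound the sample complexity of RL with an approximate model by the number of actions that survive such a test. These works analyze particular tests, whereas we optimize over all polynomial-time tests.

Related exact problems are known to be hard. Examples are criticality in networks with interval durations [6], regret minimization in uncertain MDPs [7], [8], and verification of set-valued policies in interval MDPs [9]. The closest work is by Le Roux and Pérez [10]. They show that, when only transition supports are known, it is coNP-complete to decide whether one state is never worse than another. Their analysis already contains a gap: if the relation fails, the two reachability probabilities can be driven toward 1 and 0. It relies on an undiscounted objective and unrestricted probabilities, and does not give a sharp constant for a given $\gamma$. To our knowledge, no such constant was known.

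Our contributions are the following.

- We prove that the worst-case guarantee of the suboptimality test in [1] is optimal among polynomial-time tests, including its constant.
- We improve the optimality test by a factor arbitrarily close to $2\gamma/(1+\gamma)$. For known transitions we improve both tests by the factor $\gamma$. Any further improvement is NP-hard.
- We show that no efficient choice of exploration weights circumvents the hardness of pruning.

Section II states the problem. Section III develops the improved tests, and Section IV proves the lower bounds. Section V collects the results and their consequences for exploration. Section VI concludes.

## II. PROBLEM FORMULATION

A BMDP has the following ingredients.

- **States and actions.** The state set $\mathcal X$ is finite, and each state $y$ has a finite action set $\mathcal U(y)$.
- **Rewards.** Each pair $(y,u)$ has a reward interval $[\underline g(y,u),\bar g(y,u)]$.
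- **Transitions.** Each pair has a nonempty set $\mathcal P(y,u)$ of probability vectors on $\mathcal X$, given by entrywise lower and upper bounds. The transitions are *known* if all these sets are singletons.
- **Discount factor.** We take $\gamma\in(0,1)$ and write $H=1/(1-\gamma)$.

A common action set, as in [1], is obtained by padding with actions of very low reward. A *model* $M$ selects a reward and a transition vector for every pair. Its optimal value function and Q-function are $V_M$ and $Q_M$.

**Assumption 1.** The discount factor is a fixed rational number. All interval endpoints are rational and given in binary.

For $V\in\mathbb R^{\mathcal X}$, define

$$
\underline q_{y,u}(V)=\underline g(y,u)+\gamma\min_{p\in\mathcal P(y,u)}p\cdot V,\qquad
\bar q_{y,u}(V)=\bar g(y,u)+\gamma\max_{p\in\mathcal P(y,u)}p\cdot V .
$$

Set $\underline{\mathcal T}V(y)=\max_u\underline q_{y,u}(V)$ and $\bar{\mathcal T}V(y)=\max_u\bar q_{y,u}(V)$. Each of these maps $F$ satisfies, for every scalar $c$,

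$$
V\le V'+c\quad\Longrightarrow\quad F(V)\le F(V')+\gamma c. \tag{1}
$$

An operator on $\mathbb R^{\mathcal X}$ satisfying (1) has a unique fixed point. This point lies above every $V$ with $V\le FV$ and below every $V$ with $V\ge FV$. The fixed points $\underline V$ and $\bar V$ of $\underline{\mathcal T}$ and $\bar{\mathcal T}$ are the value bounds of [1]. We measure the uncertainty by

$$
W=\max_y\big(\bar V(y)-\underline V(y)\big).
$$

Both bounds are computable exactly in polynomial time. Each solves a linear system built from reward endpoints and vertices of the sets $\mathcal P(y,u)$, so it has polynomial bit length. Value iteration followed by continued-fraction rounding recovers it.

Fix a state $x$ with at least two actions, and abbreviate $\bar q_u=\bar q_{x,u}$ and $\underline q_u=\underline q_{x,u}$. The tests of [1] declare $u$ suboptimal if

$$
\bar q_u(\bar V)<\underline V(x), \tag{2}
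$$

and optimal if

$$
\underline q_u(\underline V)\ge\max_{v\ne u}\bar q_v(\bar V). \tag{3}
$$

What the model set actually implies is described by the margins

$$
\Delta_{\rm sub}(u)=\min_M\big(V_M(x)-Q_M(x,u)\big),\qquad
\Delta_{\rm opt}(u)=\min_{v\ne u}\Delta_{\rm sub}(v).
$$

A *test* is a deterministic algorithm whose input is the BMDP, $x$, and $u$. A *suboptimality test* may accept only if $u$ is optimal in no model. An *optimality test* may accept only if $u$ is optimal in every model. A test has *resolution* $c\ge0$ if it accepts whenever the corresponding margin exceeds $cW$. This notion is unchanged by shifting or rescaling the rewards.

The problem is to find the infimum of the resolutions of polynomial-time tests.

## III. PROPOSED TESTS

Both of our tests optimize over a tractable set of candidate value functions. We analyze them by rounding each candidate to the value function of an actual model.

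### A. General Framework

Let $\mathcal S=\{V_M: M\text{ is a model}\}$. The first part of the next lemma is an analogue of the Oettli–Prager description of interval linear systems [11].

**Lemma 2.** We have $\mathcal S=\{V:\underline{\mathcal T}V\le V\le\bar{\mathcal T}V\}$. Moreover, if $\Delta_{\rm sub}(u)>0$, then

$$
V(x)-\bar q_u(V)\ge\Delta_{\rm sub}(u)\qquad\text{for all }V\in\mathcal S. \tag{4}
$$

*Proof.* Every $V_M$ satisfies the two inequalities by its Bellman equation. Conversely, suppose $V$ satisfies them. At a state $y$, move the parameters of all pairs linearly from the minimizers in $\underline q_{y,u}(V)$ to the maximizers in $\bar q_{y,u}(V)$. The Bellman backup moves continuously from $\underline{\mathcal T}V(y)$ to $\bar{\mathcal T}V(y)$, so it equals $V(y)$ somewhere. Doing this at every state gives a model with value function $V$.

For (4), let $V=V_M$. Obtain $M'$ by giving $(x,u)$ the parameters that attain $\bar q_u(V)$. The action $u$ is optimal in neither model. Hence $V_M$ and $V_{M'}$ both solve the Bellman equation with the pair $(x,u)$ deleted, and so they coincide. Thus $V(x)-\bar q_u(V)=V_{M'}(x)-Q_{M'}(x,u)$. ∎

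**Proposition 3.** The tests (2) and (3) have resolution $\gamma$. They have no smaller resolution, even with known transitions.

*Proof.* Suppose $\Delta_{\rm sub}(u)>\gamma W$. Since $\underline V\in\mathcal S$, (1) and (4) give

$$
\bar q_u(\bar V)\le\bar q_u(\underline V)+\gamma W<\underline V(x).
$$

If $\Delta_{\rm opt}(u)>\gamma W$, then (2) holds for every $v\ne u$. This forces $\underline V(x)=\underline q_u(\underline V)$, and (3) follows.

For sharpness, let two actions with known rewards $0$ and $d>0$ lead to the same absorbing state, whose reward interval is $[0,1]$. The margins are $d$ and $W=H$, but both tests fail if $d<\gamma H$. ∎

We now define the rounding. Let $F$ satisfy (1) and $\underline{\mathcal T}\le F\le\bar{\mathcal T}$, and let $t\in\mathbb R^{\mathcal X}$. Consider the map that sends $V$ to the coordinatewise projection of $t$ onto $[\underline{\mathcal T}V,FV]$. It is a $\gamma$-contraction in the supremum norm. We call its fixed point $V'$ the *$F$-rounding* of $t$. It satisfies

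$$
\underline{\mathcal T}V'\le V'\le FV',\qquad
\min(t,FV')\le V'\le\max(t,\underline{\mathcal T}V'). \tag{5}
$$

In particular, $V'\in\mathcal S$.

### B. Known Transitions

With known transitions, $\bar q_u$ is affine and $V\ge\underline{\mathcal T}V$ is a system of linear inequalities. We can therefore solve the linear program

$$
\max\big\{\bar q_u(V)-V(x)\;:\;\underline{\mathcal T}V\le V\le\bar V\big\}. \tag{6}
$$

We declare $u$ suboptimal if the value of (6) is negative. We declare $u$ optimal if all other actions are declared suboptimal.

**Theorem 4.** With known transitions, these are polynomial-time tests of resolution $\gamma^2$.

*Proof.* Every $V_M$ is feasible in (6), and $Q_M(x,u)\le\bar q_u(V_M)$. Hence the declarations are correct.

Suppose $\Delta_{\rm sub}(u)>\gamma^2W$. Let $t$ be feasible and let $V'$ be its $\bar{\mathcal T}$-rounding. If $c=\max(V'-t)$ were positive, then $\underline{\mathcal T}V'\le\underline{\mathcal T}t+\gamma c\le t+\gamma c$, and (5) would give $c\le\gamma c$. Thus $V'\le t$.

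Also, $V'\ge\underline V\ge\bar V-W$, so $\bar{\mathcal T}V'\ge\bar V-\gamma W\ge t-\gamma W$. By (5), $V'\ge t-\gamma W$. Using (1) and (4),

$$
\bar q_u(t)-t(x)\le\bar q_u(V')+\gamma^2W-V'(x)<0 .
$$

The claim for optimality follows by applying this to each competing action. ∎

### C. Uncertain Transitions

For uncertain transitions, the feasible set of (6) need not be convex. We use a box instead. Let $\hat{\mathcal T}$ equal $\underline{\mathcal T}$ at $x$ and $\bar{\mathcal T}$ at all other states. Its fixed point $\hat V$ satisfies $\underline V\le\hat V\le\bar V$ and is computable in the same way as the value bounds. To test whether $u$ is optimal, define

$$
\Phi_v=\max_{\underline V\le z\le\hat V}\big(\bar q_v(z)-\underline q_u(z)\big),\qquad v\ne u .
$$

The next lemma shows that every point of the box is close to a true value function.

**Lemma 5.** For every $z\in[\underline V,\hat V]$ there is $V'\in\mathcal S$ with

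$$
V'(x)=\underline{\mathcal T}V'(x),\qquad \|V'-z\|_\infty\le\frac{\gamma W}{1+\gamma}.
$$

*Proof.* Put $\rho=W/(1+\gamma)$, so that $W-\rho=\gamma\rho$. The box $[\hat V-\rho,\underline V+\rho]$ is nonempty because $W\le2\rho$. Let $t$ be the coordinatewise projection of $z$ onto it. Then

$$
z-\gamma\rho\le\min(z,\underline V+\rho)\le t\le\max(z,\hat V-\rho)\le z+\gamma\rho .
$$

Let $V'$ be the $\hat{\mathcal T}$-rounding of $t$. The identity at $x$ follows from (5).

Put $a=\max(\hat V-V')$. By (1) and (5), $V'\ge\min(t,\hat V-\gamma a)$. Hence $a\le\max(\rho,\gamma a)$, which implies $a\le\rho$. It follows that

$$
V'\ge\min(t,\hat V-\gamma\rho)\ge z-\gamma\rho .
$$

Likewise, $b=\max(V'-\underline V)$ satisfies $b\le\max(\rho,\gamma b)$. Thus $b\le\rho$ and $V'\le\max(t,\underline V+\gamma\rho)\le z+\gamma\rho$. ∎

Computing $\Phi_v$ is a nonconvex problem, but it has only two coupling constraints. We use the enumeration technique known from multidimensional knapsack problems [12].

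**Lemma 6.** For fixed rational $\varepsilon>0$, a number $\tilde\Phi_v\in[\Phi_v,\Phi_v+2\varepsilon W]$ can be computed in polynomial time.

*Proof.* Up to an additive constant and the factor $\gamma$, we must maximize $(p-p')\cdot z$ over $p\in\mathcal P(x,v)$, $p'\in\mathcal P(x,u)$, and $z\in[\underline V,\hat V]$.

Enumerate all sets $J\subseteq\mathcal X$ with $|J|\le2/\varepsilon$, together with endpoints $z_y\in\{\underline V(y),\hat V(y)\}$ for $y\in J$. The transition bounds confine $(p_y,p'_y)$ to a rectangle. For $y\notin J$, intersect this rectangle with $[0,\varepsilon]^2$. Writing $d=p_y-p'_y$, assign to state $y$ the convex objective

$$
\psi_y=\begin{cases}
d\,z_y,&y\in J,\\
d\,\underline V(y)+\max(d,0)\big(\hat V(y)-\underline V(y)\big),&y\notin J.
\end{cases}
$$

For $y\notin J$, this is the maximum of $d\,z_y$ over the allowed $z_y$.

Represent each $(p_y,p'_y)$ as a convex combination of the corners of its rectangle. Replace $\psi_y$ by the same combination of its corner values. Maximizing the sum subject to $\sum_yp_y=\sum_yp'_y=1$ is a linear program in the weights. Take the largest value over all feasible guesses.

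This value is at least the true maximum. Indeed, take an optimizer whose $z$ is a corner of the box, choose $J=\{y:\max(p_y,p'_y)>\varepsilon\}$, and use convexity.

Conversely, each program has $|\mathcal X|+2$ equality constraints. In a basic optimal solution, at most two states therefore use more than one corner. On its rectangle, $\psi_y$ is a linear function plus a term in $[0,\varepsilon W]$. The value of the program thus exceeds the attainable value $\sum_y\psi_y$ by at most $2\varepsilon W$. ∎

**Theorem 7.** Accepting when $\tilde\Phi_v<0$ for all $v\ne u$ is a polynomial-time optimality test of resolution $2\gamma^2/(1+\gamma)+2\varepsilon$.

*Proof.* Suppose the test accepts, and let $M$ be any model. Consider the operator that equals $\underline{\mathcal T}$ at $x$ and the Bellman operator of $M$ elsewhere. Its fixed point $z$ satisfies $\underline V\le z\le\hat V$ and $z\le V_M$.

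Put $h=\max(V_M-z)$. Away from $x$ the difference is at most $\gamma h$, so $V_M(x)-z(x)=h$. For $v\ne u$,

$$
Q_M(x,v)\le\bar q_v(z)+\gamma h<\underline q_u(z)+h\le z(x)+h=V_M(x).
$$

Hence $u$ is optimal in $M$.

Now suppose $\Delta_{\rm opt}(u)>0$. Given $z\in[\underline V,\hat V]$, take $V'$ from Lemma 5. By (4), $\bar q_v(V')\le V'(x)-\Delta_{\rm opt}(u)$ for every $v\ne u$. Since $V'(x)=\underline{\mathcal T}V'(x)$, this forces $V'(x)=\underline q_u(V')$. Applying (1) to both terms gives

$$
\bar q_v(z)-\underline q_u(z)\le-\Delta_{\rm opt}(u)+\frac{2\gamma^2W}{1+\gamma}.
$$

Lemma 6 completes the proof. ∎

The next section shows that none of the three constants can be lowered.

## IV. LOWER BOUNDS

### A. A Hard Problem on Distributions

We use the hardness of Label Cover [13], [14], in the regular form found in [15]. An instance is a biregular bipartite multigraph with sides $Y$ and $B$, together with a map $\pi_e:\Sigma\to\Sigma'$ for each edge. Labels $a(y)\in\Sigma$ and $b(w)\in\Sigma'$ satisfy the edge $e=(y,w)$ if $\pi_e(a(y))=b(w)$. For every $\delta>0$ there are fixed alphabets and a polynomial-time reduction from SAT with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\delta$.

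The next lemma adapts the partition systems of Feige [15].

**Lemma 8.** For every $\eta\in(0,1/4)$ there are an integer $K$ and a polynomial-time map from formulas to distributions $P_{i,a}$ on $[n]$, indexed by $i\in[n]$ and $a\in[K]$, with the following properties.

1. If the formula is satisfiable, there is a set $Z\subseteq[n]$ with $|Z|\le\eta n$ such that every $i$ has some $P_{i,a}$ supported in $Z$.
2. Otherwise, for all $a_1,\dots,a_n$, the mixture $\frac1n\sum_iP_{i,a_i}$ is within total variation distance $\eta$ of the uniform distribution.

*Proof.* Let $m=\lceil1/\eta\rceil$, $\delta=\eta^2/m$, and $K=|\Sigma|$. Put $\Omega=B\times[m]^{\Sigma'}$. Define a distribution $R_{y,a}$ on $\Omega$ as follows. Choose a uniform edge $e=(y,w)$ at $y$, choose $\xi\in[m]^{\Sigma'}$ uniformly subject to $\xi(\pi_e(a))=1$, and return $(w,\xi)$.

Identify $[n]$ with $Y\times\Omega$. For $i=(y,\omega)$, let $P_{i,a}$ be the product of the uniform distribution on $Y$ and $R_{y,a}$.

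If a labeling satisfies all edges, take $Z=Y\times\{(w,\xi):\xi(b(w))=1\}$. It has $n/m$ elements and supports $P_{(y,\omega),a(y)}$.

In the other case, the choices $a_i$ give each $y$ a random label, by drawing $\omega$ uniformly. Under the mixture, $w$ is uniform by biregularity. Let $\nu_w$ be the conditional law of the projected label $\pi_e(a)$ given $w$. Labeling each $w$ by a mode of $\nu_w$ shows that $\mathbb E_w\max_b\nu_w(b)\le\delta$.

The density of the mixture with respect to the uniform distribution is

$$
m\sum_{b\in\Sigma'}\nu_w(b)\,\mathbf 1\{\xi(b)=1\}.
$$

For fixed $w$ and uniform $\xi$, it has mean 1 and variance $(m-1)\sum_b\nu_w(b)^2\le m\max_b\nu_w(b)$. By Cauchy–Schwarz, the total variation distance is at most $\frac12\sqrt{m\delta}\le\eta$. ∎

We derive two consequences. Let $\mathcal E$ consist of all sets $\{j_1,\dots,j_K\}$ for which there is an $i$ with $j_a\in\operatorname{supp}P_{i,a}$ for every $a$. There are at most $n^K$ such sets. In the satisfiable case, each of them meets $Z$.

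In the unsatisfiable case, every $D\subseteq[n]$ with $|D|>\eta n$ contains a member of $\mathcal E$. Otherwise each $i$ would have a distribution avoiding $D$, contradicting property 2. A gap of this kind is known for hypergraph vertex cover [16].

For $z\in[0,H]^n$, write $\langle z\rangle$ for its mean and put $\theta(z)=\max_{E\in\mathcal E}\min_{j\in E}z_j$. In the unsatisfiable case we obtain

$$
\frac1n\sum_i\max_aP_{i,a}\cdot z\le\langle z\rangle+\eta H, \tag{7}
$$

$$
|\{j:z_j>\theta(z)\}|\le\eta n,\qquad \theta(z)\ge\langle z\rangle-\eta H. \tag{8}
$$

### B. Hard Model Sets

In each construction below, $x$ has known rewards and is never revisited. All other states have values in $[0,H]$ in every model, so $W\le H$. Rewards that are not specified are zero. A *free state* is an absorbing state with reward interval $[0,1]$, so its value can be any number in $[0,H]$. The constant $\eta$ is rational and can be taken arbitrarily small.

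**Theorem 9.** Unless P = NP, no polynomial-time suboptimality test has resolution below $\gamma$.

*Proof.* Take free states $s_1,\dots,s_n$, with values $z_1,\dots,z_n$. For each $E\in\mathcal E$, give $x$ an action that moves to $\{s_j:j\in E\}$ with arbitrary probabilities. Add an action $u$ that moves to each $s_j$ with probability in $[0,1/((1-\eta)n)]$. Its reward is $\tau-\gamma H$, where $0<\tau\le\eta\gamma H$.

If the formula is satisfiable, set $z=0$ on $Z$ and $z=H$ elsewhere. Route $u$ outside $Z$ and every other action into $Z$. Then $u$ has Q-value $\tau$ and the others have Q-value 0, so the test must reject.

If the formula is unsatisfiable, every model has $V_M(x)\ge\gamma\theta(z)$. By (8), action $u$ places mass at most $\eta/(1-\eta)\le2\eta$ on states with $z_j>\theta(z)$. Thus

$$
Q_M(x,u)\le\tau-\gamma H+\gamma\theta(z)+2\eta\gamma H,
$$

and $\Delta_{\rm sub}(u)\ge(1-3\eta)\gamma H$. For small $\eta$, a test of resolution below $\gamma$ must accept. It therefore decides SAT. ∎

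In this construction, (2) fails by only $\tau$, which may be exponentially small. Yet in the unsatisfiable case, $u$ loses in every model by almost the full width of its Q-interval.

**Theorem 10.** Unless P = NP, no polynomial-time test of either kind has resolution below $\gamma^2$ on BMDPs with known transitions.

*Proof.* For later use, we build the BMDP from $A\ge1$ formulas. For formula $k$, create free states $s^k_j$ and choice states $c^k_i$. Action $a$ at $c^k_i$ moves to the states $s^k_j$ according to the distribution $P_{i,a}$ of that formula. A hub state has $A$ actions, of which the $k$th moves to a uniform $s^k_j$.

At $x$, action $u_0$ moves to the hub. Action $u_k$ has reward $-(1-2\eta)\gamma^2H$ and moves to a uniform $c^k_i$. If $z^k$ denotes the values of the states $s^k_j$, then $Q_M(x,u_0)=\gamma^2\max_k\langle z^k\rangle$.

If formula $k$ is satisfiable, give value $H$ to its free states indexed by $Z$, and value 0 to all other free states. Then $u_k$ has Q-value $2\eta\gamma^2H$, and every other action has Q-value at most $\eta\gamma^2H$. So $u_k$ is uniquely optimal in this model.

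If formula $k$ is unsatisfiable, (7) gives, in every model,

$$
Q_M(x,u_0)-Q_M(x,u_k)\ge(1-3\eta)\gamma^2H. \tag{9}
$$

Take $A=1$ and $\eta$ small. A suboptimality test for $u_1$, or an optimality test for $u_0$, with resolution below $\gamma^2$ then decides SAT. ∎

The remaining bound uses (7) and (8) together, in a feedback loop between two groups of states.

**Theorem 11.** Unless P = NP, no polynomial-time optimality test has resolution below $2\gamma^2/(1+\gamma)$.

*Proof.* Take states $\ell_1,\dots,\ell_n$ and $r_1,\dots,r_n$, all of whose actions have reward interval $[0,1]$. Add an absorbing state $o$ of value 0. The actions are as follows.

- At $\ell_i$, action $a\in[K]$ moves to $r_j$ with probability in $[0,P_{i,a}(j)]$ and to $o$ with probability in $[0,1]$.
- At $r_i$, each $E\in\mathcal E\cup\{[n]\}$ gives an action that moves to $\{\ell_j:j\in E\}$ with arbitrary probabilities.
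- At $x$, action $u$ moves to a uniform $r_i$. Action $v$ has reward $-(1-3\eta)\gamma H$ and moves to a uniform $\ell_i$.

Suppose the formula is satisfiable. Call $\ell_i$ *high* if $i\notin Z$, call $r_i$ *high* if $i\in Z$, and call the other states in these groups *low*. Give reward 1 at high states and reward 0 at low states.

At a high $\ell_i$, use the transition vectors $P_{i,a}$, one of which is supported on high states. At a high $r_i$, route the action $[n]$ to a high state. At a low $\ell_i$, route every action to $o$. At a low $r_i$, route each action $E$ to some $\ell_j$ with $j\in E\cap Z$. High states now have value $H$ and low states have value 0. Hence

$$
Q_M(x,v)\ge2\eta\gamma H>\eta\gamma H\ge Q_M(x,u),
$$

and the test must reject $u$.

Suppose the formula is unsatisfiable. In any model, let $L$ and $R$ be the mean values of the states $\ell_i$ and $r_i$. Since these states have nonnegative values, (7) and (8) give

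$$
L\le1+\gamma(R+\eta H),\qquad R\ge\gamma(L-\eta H). \tag{10}
$$

Subtracting yields $(1+\gamma)(L-R)\le1+2\gamma\eta H$, so $L-R\le1/(1+\gamma)+\eta H$. Therefore

$$
\Delta_{\rm opt}(u)\ge(1-4\eta)\gamma H-\frac{\gamma}{1+\gamma}
=\Big(\frac{2\gamma^2}{1+\gamma}-4\eta\gamma\Big)H .
$$

For small $\eta$, a test of resolution below $2\gamma^2/(1+\gamma)$ must accept, and so it decides SAT. ∎

Two of the three benchmarks in [1] assume known rewards. This assumption does not help.

**Proposition 12.** Theorems 9 and 11 hold for BMDPs with known rewards. The bound $\gamma^2$ of Theorem 10 holds for known rewards and transition intervals of arbitrarily small fixed width.

*Proof.* Add an absorbing state of known value $1/(\gamma\kappa)\ge H$, where $\kappa>0$ is small. Replace every reward interval $[0,1]$ by reward 0 and a probability in $[0,\kappa]$ of moving to this state. At free states, relax the self-loop probability to $[1-\kappa,1]$.

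The new transition contributes at most 1 to a backup, so the original states other than $x$ still have values in $[0,H]$. Thus $W\le H$, and the first inequality in (10) is preserved. The second is preserved because the new state has value at least $H$. All estimates for unsatisfiable formulas therefore remain valid.

For satisfiable formulas, use probability $\kappa$ wherever the reward was 1, and scale the rest of that transition vector by $1-\kappa$. The value $H$ becomes $1/(1-\gamma+\gamma\kappa)$. Take $\tau=\eta\gamma H$ in Theorem 9. The strict comparisons at $x$ then persist for all $\kappa$ below a constant depending only on $\gamma$ and $\eta$. ∎

## V. RESULTS

### A. Optimal Resolutions

Sections III and IV together answer the question of Section II.

**Theorem 13.** Suppose P ≠ NP. For every rational $\gamma\in(0,1)$, the infimum of the resolutions of polynomial-time tests is as follows.

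| Model sets | Tests of [1] | Best suboptimality test | Best optimality test |
|---|---|---|---|
| All BMDPs | $\gamma$ | $\gamma$ | $2\gamma^2/(1+\gamma)$ |
| Known transitions | $\gamma$ | $\gamma^2$ | $\gamma^2$ |

The optimal constants for known rewards are those in the first row.

*Proof.* The upper bounds are Proposition 3 and Theorems 4 and 7. The lower bounds are Theorems 9–11 and Proposition 12. ∎

The experiments in [1] use $\gamma=0.95$, $0.97$, and $0.98$. At these values, the guarantee of the optimality test can be improved by about 2.6%, 1.5%, and 1.0%. With known transitions, both guarantees can be improved by 5%, 3%, and 2%. These are worst-case statements, and larger gains are possible on particular model sets.

### B. Exploration Strategy

An exploring policy need not certify anything. It might hope to give most of its weight to the right actions without ruling out the others. The next result excludes this for every polynomial-time weighting, including every efficiently computable choice of the function $\beta$ in [1]. The proof uses the self-reduction argument familiar from P-selective sets [17].

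**Theorem 14.** Fix $A\ge2$ and $\varepsilon\in(0,\gamma^2)$. Consider a deterministic polynomial-time algorithm that maps a BMDP and a state $x$ to a probability distribution on $\mathcal U(x)$. Unless NP = RP, there is a BMDP with known transitions and $A+1$ actions at $x$ such that:

1. only two of these actions are ever optimal, and the others lose by at least $(\gamma^2-\varepsilon)W$ in every model;
2. in some model, the unique optimal action receives probability at most $1/A$.

*Proof.* Use the construction of Theorem 10 with $3\eta\le\varepsilon$. If exactly one of the $A$ formulas is satisfiable, its action is uniquely optimal in some model. The action $u_0$ is optimal when all free states have value 0. By (9), property 1 holds.

Suppose property 2 fails for every such BMDP. Then the action of the satisfiable formula always receives probability greater than $1/A$.

Take a formula with exactly one satisfying assignment. We maintain at most $A-1$ distinct assignments to its first $k$ variables, one of which is correct. To increase $k$, extend each assignment in both ways. While at least $A$ remain, select $A$ of them and build the BMDP from the corresponding restricted formulas. Delete the selected assignment whose action has the smallest probability. This probability is at most $1/A$, so the correct assignment is never deleted.

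This finds the satisfying assignment in polynomial time. By Valiant and Vazirani [18], a polynomial-time algorithm that solves all uniquely satisfiable formulas implies NP = RP. ∎

On this model set, exact pruning followed by uniform sampling tries the optimal action after two visits to $x$ in expectation. The efficiently computed policy needs at least $A$ visits, while ignoring the prior altogether needs $A+1$.

## VI. CONCLUSIONS AND FUTURE WORK

We determined how far the action tests of BUMEX can be improved in polynomial time, assuming P ≠ NP. The suboptimality test already has the best possible worst-case resolution. The optimality test can be improved from $\gamma$ to any constant above $2\gamma^2/(1+\gamma)$, and with known transitions both tests can be improved to $\gamma^2$. Neither improvement can be taken further.

The constructions in Theorems 9 and 11 use many actions per state, and all constructions use transitions with many successors. The optimal constants for a fixed number of actions or for sparse transitions remain open. Theorem 14 concerns weights computed from the model set alone, and its extension to weights that are updated with data is also open.
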